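# An elementary proof of uniform in bandwidth consistency for kernel estimators of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract** Dony and Mason proved that the kernel estimators of the tail index of a Pareto-type distribution are consistent uniformly over a range of bandwidths $a_n\le h\le b_n$. We give a short proof from first principles. Concavity of the integrated kernel bounds the error, for all these bandwidths at once, in terms of one integral that does not involve the bandwidth. The expectation of that integral is controlled by the variance of a binomial variable. The proof covers every bounded, non-negative, non-increasing kernel with integral one, requires only $na_n\to\infty$ and $b_n\to0$, and gives convergence in mean. Pairwise independence of the identically distributed observations is sufficient.

**Keywords** Regular variation · Hill estimator · Kernel estimator · Uniform in bandwidth consistency · Concavity

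**AMS 2000 Subject Classification** 62G32

## 1 Introduction

Let $Y$ have a distribution function $F$ of Pareto type. That is, $F(y)<1$ for all $y$, and for some $\tau>0$,

$$\lim_{y\to\infty}\frac{1-F(\lambda y)}{1-F(y)}=\lambda^{-1/\tau}\quad\text{for every }\lambda>0. \tag{$F.\tau$}$$

We wish to estimate $\tau$, or equivalently the tail index $1/\tau$, from copies $Y_1,\dots,Y_n$ of $Y$. Put $X_i=\log(Y_i\vee1)$, write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered values, and let $X_{0:n}=0$. The estimator of Csörgő et al. (1985) with kernel $K$ and bandwidth $h>0$ is

$$\hat\tau_{n,h}=\frac{\phi_{n,h}}{\kappa_{n,h}},\qquad \phi_{n,h}=\sum_{j=1}^n\frac{j}{nh}K\Big(\frac{j}{nh}\Big)\big(X_{n-j+1:n}-X_{n-j:n}\big),\qquad \kappa_{n,h}=\frac1{nh}\sum_{j=1}^nK\Big(\frac{j}{nh}\Big). \tag{1}$$

Taking $K=\mathbf I_{[0,1]}$ and $h=k/n$ gives the estimator of Hill (1975). For i.i.d. samples and deterministic bandwidths with $h_n\to0$ and $nh_n\to\infty$, consistency is due to Mason (1982) in Hill's case and to Csörgő et al. (1985) for more general kernels.

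Bandwidths chosen from the data call for a statement that is uniform in $h$. Dony and Mason (2009, Theorem 1) proved for i.i.d. samples that

$$\sup_{a_n\le h\le b_n}|\hat\tau_{n,h}-\tau|\xrightarrow{\ \mathbb P\ }0\qquad\text{when}\qquad \frac{\log n}{\sqrt{na_n}}\to0,\quad b_n\to0.$$

Their kernel has integral one and is supported in an interval $[0,M]$, on which it is bounded, non-negative, non-increasing and Lipschitz of some order $0<\vartheta\le1$. Their proof splits $\phi_{n,h}$ into three terms by Karamata's representation of the quantile function. Rényi's representation turns the leading term into a fixed design regression estimator. This is compared with a random design estimator, which is handled by moment inequalities for empirical processes indexed by VC classes.

We keep only the following assumption on the kernel.

(K) $K:[0,\infty[\ \to[0,\kappa]$ is non-increasing, where $\kappa<\infty$, and $\int_0^\infty K(u)\,du=1$.

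**Theorem 1** *Let $Y$ satisfy $(F.\tau)$, let $Y_1,\dots,Y_n$ be pairwise independent copies of $Y$, and let $K$ satisfy* (K). *If $0<a_n\le b_n$ and*

$$na_n\to\infty,\qquad b_n\to0, \tag{2}$$

*then for large $n$ the estimator $\hat\tau_{n,h}$ is defined for all $h\in[a_n,b_n]$, and*

$$\mathbb E\Big[\sup_{a_n\le h\le b_n}|\hat\tau_{n,h}-\tau|\Big]\longrightarrow0. \tag{3}$$

The hypotheses of Dony and Mason imply ours, so their theorem follows from Eq. 3 by Markov's inequality. The supremum is measurable, being a supremum of continuous functions of the sample.

The proof uses the concavity of $\Psi(u)=\int_0^uK$ twice. A chord inequality shows that a smoothed empirical quantile is close to its population counterpart, simultaneously for all $h\ge a_n/2$. A tangent inequality then traps $\phi_{n,h}$ between two difference quotients of that smoothed quantile. The only probabilistic input is the variance of the number of observations above a fixed level.

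The closest related results that we know of concern Hill's estimator for i.i.d. samples. Bhattacharya et al. (2020, Theorem 2.2) prove its consistency along random intermediate sequences, so the weakening of the bandwidth condition to Eq. 2 is essentially known in that case. Boucheron and Thomas (2015) obtain concentration inequalities for the Hill process under a von Mises condition. Lederer et al. (2025) obtain error bounds on grids of values of $k$ under $(F.\tau)$ alone. Under (K), the estimator $\hat\tau_{n,h}$ is a convex combination of Hill estimators, so these methods offer another route to the theorem of Dony and Mason. That route requires the quantile transform, Karamata's representation, Rényi's representation, a strong law or maximal inequality for the resulting partial sums, and a summation by parts. The proof below uses none of these, and no empirical process theory.

Its ingredients have well-known precedents. The link between kernel tail estimators and derivatives of a smoothed logarithmic quantile function is exploited by Groeneboom et al. (2003). Recovering a monotone derivative from difference quotients is the idea behind the monotone density theorem (Bingham et al. 1987, Section 1.7). Hsing (1991) and Resnick and Stărică (1998) study Hill's estimator through exceedances of fixed levels. Integrating the binomial standard deviation is the usual way to bound the $L^1$ error of an empirical distribution function; see del Barrio et al. (1999) and Bobkov and Ledoux (2019). Our contribution is to combine these ideas so that the supremum over $h$ disappears before any expectation is taken.

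Section 2 draws the consequence for data-dependent bandwidths. Sections 3 and 4 contain the complete proof of Theorem 1.

## 2 Application to plug-in estimators

Because Eq. 2 imposes no rates, a random bandwidth need only satisfy the two classical conditions in probability.

**Corollary 1** *Let the sample and the kernel be as in Theorem 1. If $H_n>0$ are random variables with $H_n\to0$ and $nH_n\to\infty$ in probability, then $\hat\tau_{n,H_n}\to\tau$ in probability.*

*Proof* Since $V_n=H_n\vee(nH_n)^{-1}\to0$ in probability, there are constants $\delta_n\ge n^{-1/2}$ with $\delta_n\to0$ and $\mathbb P\{V_n>\delta_n\}\to0$. The sequences $a_n=(n\delta_n)^{-1}$ and $b_n=\delta_n$ satisfy Eq. 2, and $\mathbb P\{a_n\le H_n\le b_n\}\to1$. Now apply Theorem 1. □

An example is the plug-in bandwidth $H_n=Cn^{-1/3}\tilde\tau_n^{-2/3}$ considered in Section 2 of Dony and Mason (2009), where $C>0$ and $\tilde\tau_n$ is a positive, consistent pilot estimator of $\tau$.

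## 3 A uniform in bandwidth result for smoothed quantiles

From now on the sample and the kernel are as in Theorem 1. For $x\ge0$ let

$$p(x)=\mathbb P\{X_1>x\}=1-F(e^x),\qquad p_n(x)=\frac1n\sum_{i=1}^n\mathbf I\{X_i>x\}.$$

The function $p$ is positive and non-increasing, and $(F.\tau)$ reads

$$\lim_{x\to\infty}\frac{p(x+y)}{p(x)}=e^{-y/\tau},\qquad y\in\mathbb R. \tag{4}$$

In particular, there are $x_1,y>0$ with $p(x+y)\le p(x)/4$ for all $x\ge x_1$. With $d=x_1+y$, monotonicity gives

$$p(x+d)\le p(x+x_1)/4\le p(x)/4\qquad\text{for all }x\ge0. \tag{5}$$

Let $\Psi(u)=\int_0^uK(v)\,dv$. This function is concave and non-decreasing, with $\Psi(u)\le\min(\kappa u,1)$ and $\Psi(\infty)=1$. For $h>0$ define

$$q_n(h)=\int_0^\infty\Psi\Big(\frac{p_n(x)}h\Big)dx,\qquad q(h)=\int_0^\infty\Psi\Big(\frac{p(x)}h\Big)dx.$$

Both integrals are finite, since $p_n$ vanishes eventually and $p$ is integrable by Eq. 5. They are smoothed upper quantiles: for Hill's kernel, $q_n(k/n)$ is the mean of the $k$ largest $X_i$.

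**Theorem 2** *For $n\ge1$ and $a>0$, put $c=a/\kappa$ and*

$$\Delta_n(a)=\int_0^\infty\frac{|p_n(x)-p(x)|}{c\vee p(x)}\,dx.$$

*Then*

$$\sup_{h\ge a}|q_n(h)-q(h)|\le\Delta_n(a)\qquad\text{and}\qquad\mathbb E\Delta_n(a)\le4d\sqrt{\frac{\kappa}{na}}.$$

*Proof* Let $u\ge0$ and $v>0$. As $K$ is non-increasing, its mean between $u$ and $v$ is at most its mean over $[0,v]$. Hence

$$|\Psi(u)-\Psi(v)|\le|u-v|\,\frac{\Psi(v)}v\le|u-v|\min(\kappa,1/v).$$

Take $u=p_n(x)/h$ and $v=p(x)/h$ with $h\ge a$. The right side is then at most $|p_n(x)-p(x)|/(c\vee p(x))$, and integrating over $x$ gives the first claim.

Pairwise independence gives $\operatorname{Var}p_n(x)\le p(x)/n$, so $\mathbb E|p_n(x)-p(x)|\le\sqrt{p(x)/n}$. Therefore

$$\mathbb E\Delta_n(a)\le\frac1{\sqrt{nc}}\int_0^\infty\min\Big(\frac{p(x)}c,\frac c{p(x)}\Big)^{1/2}dx.$$

By Eq. 5, each of the sets $\{x\ge0:4^j\le p(x)/c<4^{j+1}\}$, $j\in\mathbb Z$, has diameter at most $d$. For $m\ge0$, the integrand is at most $2^{-m}$ on the two sets with $j=m$ and $j=-m-1$. So the integral is at most $2d\sum_{m\ge0}2^{-m}=4d$. □

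We also need a one-sided estimate for the increments of $q$.

**Proposition 1** *For every $\lambda>0$,*

$$\liminf_{h\downarrow0}\,\{q(h/\lambda)-q(h)\}\ge\tau\log\lambda.$$

*Proof* Fix a real number $\eta<\tau\log\lambda$. By Eq. 4 there is an $x_0\ge|\eta|$ such that $\lambda p(x+\eta)\ge p(x)$ for all $x\ge x_0$. In particular $\lambda p\ge p(x_0)$ on $[0,x_0+\eta]$. Split the integral defining $q(h/\lambda)$ at $x_0+\eta$ and shift the second part by $\eta$. This gives

$$q(h/\lambda)\ge(x_0+\eta)\,\Psi\Big(\frac{p(x_0)}h\Big)+\int_{x_0}^\infty\Psi\Big(\frac{p(x)}h\Big)dx\ge(x_0+\eta)\,\Psi\Big(\frac{p(x_0)}h\Big)+q(h)-x_0.$$

Since $\Psi(\infty)=1$, the lower limit is at least $\eta$. Let $\eta\uparrow\tau\log\lambda$. □

## 4 Proof of Theorem 1

We begin with the numerator in Eq. 1. The function $p_n$ equals $j/n$ on $[X_{n-j:n},X_{n-j+1:n}[$, an interval that is empty in case of a tie, and it vanishes from $X_{n:n}$ on. Thus

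$$\phi_{n,h}=\int_0^\infty\frac{p_n(x)}h\,K\Big(\frac{p_n(x)}h\Big)dx.$$

Since $K$ is non-increasing, we have the tangent inequality

$$\Psi((1+t)u)-\Psi(u)\le t\,uK(u),\qquad u\ge0,\ t>-1.$$

Putting $u=p_n(x)/h$ and integrating over $x$, we obtain

$$t\,\phi_{n,h}\ge q_n\Big(\frac h{1+t}\Big)-q_n(h),\qquad h>0,\ t>-1. \tag{6}$$

Fix $0<\varepsilon\le1/2$ and let $t=\pm\varepsilon$, so that $\log(1+t)>t-t^2$. Since $b_n\to0$, Proposition 1 shows that for all large $n$, all $h\le b_n$ and both signs of $t$,

$$q\Big(\frac h{1+t}\Big)-q(h)\ge\tau(t-\varepsilon^2). \tag{7}$$

If also $h\ge a_n$, then both $h$ and $h/(1+t)$ are at least $a_n/2$. Theorem 2 and Eqs. 6 and 7 therefore give

$$t\,(\phi_{n,h}-\tau)\ge-\tau\varepsilon^2-2\Delta_n(a_n/2).$$

This holds for both $t=\varepsilon$ and $t=-\varepsilon$, so

$$\sup_{a_n\le h\le b_n}|\phi_{n,h}-\tau|\le\tau\varepsilon+\frac2\varepsilon\,\Delta_n(a_n/2).$$

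By Theorem 2 and Eq. 2, $\mathbb E\Delta_n(a_n/2)\to0$. As $\varepsilon$ is arbitrary, we conclude that

$$\mathbb E\Big[\sup_{a_n\le h\le b_n}|\phi_{n,h}-\tau|\Big]\longrightarrow0. \tag{8}$$

The denominator is a Riemann sum of the non-increasing function $K$. Comparing it with the integral, we get for $a_n\le h\le b_n$,

$$1\ge\kappa_{n,h}\ge\Psi\Big(\frac1h\Big)-\Psi\Big(\frac1{nh}\Big)\ge\Psi\Big(\frac1{b_n}\Big)-\frac\kappa{na_n}=:r_n,$$

and $r_n\to1$ by Eq. 2. Once $r_n>0$, the estimator is defined on all of $[a_n,b_n]$ and satisfies

$$|\hat\tau_{n,h}-\tau|\le\frac{|\phi_{n,h}-\tau|+\tau(1-r_n)}{r_n}.$$

Together with Eq. 8, this proves Eq. 3. □

*Remark* The joint law of the observations entered only through the bound on $\operatorname{Var}p_n(x)$. Theorem 1 therefore holds for any identically distributed sample satisfying $(F.\tau)$ for which $\operatorname{Var}p_n(x)\le Cp(x)/n$, with $C$ independent of $n$ and $x$. For $m$-dependent observations one may take $C=2m+1$.
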